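# A Short Proof of Quadratic Degree Bounds for Separating Invariants of Point Clouds

Claude

*Autonomous unpublished manuscript*

## Abstract

Hordan, Derksen, Petrache and Dym recently showed that polynomials separating clouds of $n$ points in $\mathbb R^d$, up to rigid motions and permutations, need degree of order at least $n^2$ and at most $dn^2$. We give short, self-contained proofs of both bounds, with no loss in the constants. The upper bound rests on one elementary lemma about rearrangements of vectors. Running the same construction greedily gives a quadratic upper bound that does not depend on $d$. This determines the order of the separation degree for point clouds in every dimension $d\ge2$, and for weighted graphs.

## 1 Introduction

Models for molecules and other point clouds are built to ignore the order of the points and the position of the cloud in space. Such a model is called *complete* if it can still distinguish any two clouds that are not related by these symmetries. Several standard architectures can express all invariant polynomials up to a degree determined by their size (Dym & Maron, 2021). Their completeness therefore follows from a bound on the degree at which invariant polynomials separate orbits.

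Hordan et al. (2026, Theorems 1 and 4) proved a lower bound of order $n^2$ and an upper bound of order $dn^2$ for this degree. To separate two clouds, they fix a labeling of one of them and construct a polynomial that recognizes it among all relabelings of both.

Our simplification is to leave open which labeling will be recognized, and even which cloud it comes from. It is then enough to eliminate relabelings a batch at a time, always keeping at least one. Each batch can be eliminated by a polynomial in a single inner product.

This note contains three results:

1. A direct proof of the lower bound, with twice the leading constant (Theorem 1).
2. A short proof of the upper bound, for all four symmetry groups (Theorem 2).
3. A refinement that removes the dependence on $d$ and closes the gap left open by Hordan et al. (Theorem 5). The first two proofs do not use it.

### 1.1 Related Work

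**Separating invariants.** From Hordan et al. (2026) we take the two-polygon example for the lower bound. We analyze it by a Fourier argument that they use for neural networks in their Appendix E.2. We also keep the frame of their upper bound: at most $d$ rows of the Gram matrix matter, each is a rearrangement of one of $2n$ vectors, a determinant detects orientation, and a sum over permutations gives invariance.

The core of their proof is a family of row indicators, built from power sums, Newton's identities, a generic linear functional and Lagrange interpolation. Lemma 3 replaces all of this. We also do not need their trace argument for unequal ranks, their Schur complement lemma, or their analysis of signs of stabilizers.

For weighted graphs, Thiéry (2000) bounds the degree of generating invariants by $O(n^4)$, and Hordan et al. bound the separation degree by $O(n^3)$. We know of no earlier quadratic upper bound.

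**Isolating a point of a finite set.** Covering all but one point of a set by hyperplanes is a classical problem (Alon & Füredi, 1993). For the permutations of $(1,\dots,k)$, exactly $\binom k2$ hyperplanes are needed (Hegedüs & Károlyi, 2023), so the case $m=1$ of Lemma 3 is essentially known. The proof of Proposition 4 borrows two standard devices. One is the halving argument for teaching sets (see Moran et al., 2015). The other is the least-cost-per-element rule of greedy set cover (Chvátal, 1979).

### 1.2 Notation

A point cloud is a matrix $X=(x_1,\dots,x_n)\in\mathbb R^{d\times n}$, and its Gram matrix is $X^TX$. Throughout, $H$ is the orthogonal group $O(d)$, the rotation group $SO(d)$, or one of their extensions by translations, $E(d)$ and $SE(d)$. It moves all points simultaneously. The group $S_n$ permutes the points, and we call $\sigma\cdot X$ a *relabeling* of $X$.

Weighted graphs form the space $\mathcal H_n$ of real symmetric $n\times n$ matrices. Here $S_n$ permutes rows and columns simultaneously.

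For a group $G$ acting on a real vector space $V$, the *separation degree* $D(G,V)$ is the least $D$ such that any two distinct orbits are distinguished by a $G$-invariant real polynomial of degree at most $D$.

## 2 Degree Bounds for Point Clouds and Weighted Graphs

### 2.1 The Lower Bound

**Theorem 1.** *For $d\ge2$, $n\ge3$ and each of the four groups $H$,*
$$D(H\times S_n,\mathbb R^{d\times n})\ \ge\ n(n-2)/2\ \ge\ n^2/4-1 .$$

*Proof.* Put $q=\lfloor (n-1)/2\rfloor$ and $p=q+1$, and identify a coordinate plane of $\mathbb R^d$ with $\mathbb C$. Let $X(\alpha,\beta)$ consist of the points
$$e^{\mathrm i(\alpha+2\pi j/p)}\quad(0\le j<p),\qquad e^{\mathrm i(\beta+2\pi k/q)}\quad(0\le k<q),$$
together with the origin if $n$ is even. Two points of $X(0,0)$ coincide, while the points of $X(\pi/(pq),0)$ are distinct. These two clouds therefore lie in different orbits.

Let $f$ be an invariant polynomial that separates them. The coordinates of $X(\alpha,\beta)$ are linear in $e^{\pm\mathrm i\alpha}$ and $e^{\pm\mathrm i\beta}$, so
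$$f(X(\alpha,\beta))=\sum_{|a|+|b|\le\deg f}c_{ab}\,e^{\mathrm i(a\alpha+b\beta)} .$$
This function is not constant, so $c_{ab}\neq0$ for some $(a,b)\ne(0,0)$.

Adding $2\pi/p$ to $\alpha$, or $2\pi/q$ to $\beta$, relabels the cloud. Hence $p\mid a$ and $q\mid b$. Adding the same angle to both rotates the cloud, so $a+b=0$. Since $p$ and $q$ are coprime, $a=-b$ is a nonzero multiple of $pq$. Thus $\deg f\ge2pq\ge n(n-2)/2$. ∎

### 2.2 The Upper Bound

**Theorem 2** (Hordan et al., 2026). *For $n\ge2$ and $1\le d\le n$, put $N=6dn^2-4dn-d(d-1)(n-1)$. Then*
$$D(H\times S_n,\mathbb R^{d\times n})\le\begin{cases}N&\text{if }H=O(d)\text{ or }E(d),\\ N+d&\text{if }H=SO(d)\text{ or }SE(d).\end{cases}$$

The proof uses a single lemma. A *rearrangement* of a vector is any vector obtained by permuting its entries.

**Lemma 3.** *Let $S\subset\mathbb R^k$ be a nonempty set, each element of which is a rearrangement of one of $m$ given vectors. Then some polynomial of degree at most $(m-1)k+\binom k2$ is nonzero at exactly one point of $S$.*

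*Proof.* We use induction on $m$, with variables $t_1,\dots,t_k$. Choose $a\in S$ with the largest sum of entries.

Suppose that some $b\in S$ has an entry $b_j\notin\{a_1,\dots,a_k\}$, which is possible only if $m>1$. Then
$$\prod_{l=1}^k(t_j-a_l)$$
has degree $k$, vanishes at every rearrangement of $a$, and does not vanish at $b$. The points of $S$ where it is nonzero therefore satisfy the hypothesis with $m-1$. Multiply it by the polynomial that induction provides for those points.

Otherwise, every entry of every $b\in S$ is an entry of $a$. Take
$$\prod_{(j,l)\,:\ a_l<a_j}(t_j-a_l),$$
which has degree at most $\binom k2$ and is nonzero at $a$. If it is nonzero at $b\in S$, then $b_j\ge a_j$ for every $j$. The choice of $a$ then forces $b=a$. ∎

*Proof of Theorem 2.* Subtracting the centroid from every point is a linear map $Z\mapsto\bar Z$ that ignores translations and commutes with $O(d)\times S_n$. If $X,Y$ lie in different $E(d)\times S_n$ orbits, then $\bar X,\bar Y$ lie in different $O(d)\times S_n$ orbits. An invariant $f$ separating the latter pair gives the invariant $f(\bar Z)$ separating the former. The same applies to $SE(d)$ and $SO(d)$, so we may assume that $H$ is $O(d)$ or $SO(d)$.

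Let $X,Y$ lie in different $H\times S_n$ orbits. We build an $H$-invariant polynomial $\chi$ one factor at a time. A *survivor* is a relabeling $Z$ of $X$ or of $Y$ at which the current $\chi$ is nonzero.

*Step 1: fixing rows of the Gram matrix.* Let $r=\max(\operatorname{rank}X,\operatorname{rank}Y)$, so that $1\le r\le d$. Start with
$$\chi(Z)=\det\big(\langle z_i,z_j\rangle\big)_{i,j\le r}.$$
Survivors exist, and in each of them $z_1,\dots,z_r$ is a basis for the span of all the points.

For $i=1,\dots,r$ in turn, suppose that all survivors have the same first $i-1$ rows of $Z^TZ$. By symmetry, they also share the first $i-1$ entries of row $i$. Let $\rho(Z)$ be the vector of the remaining $k=n-i+1$ entries of that row.

The whole row is a rearrangement of one of the $2n$ rows of $X^TX$ and $Y^TY$. Deleting the shared entries, we see that $\rho$ takes at most $2n$ values on the survivors, up to rearrangement. Let $g$ be the polynomial given by Lemma 3 for the set $\{\rho(Z):Z\text{ a survivor}\}$, and multiply $\chi$ by $g(\rho(Z))$. Survivors still exist, and they now share row $i$.

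Inner products have degree $2$, and $1+\binom k2\le(n-1)k$ for $1\le k\le n$. After the $r$ rounds, counting the initial determinant, we therefore have
$$\begin{aligned}\deg\chi&\le 2\sum_{k=n-r+1}^{n}\Big(1+(2n-1)k+\binom k2\Big)\le 2(3n-2)\sum_{k=n-d+1}^{n}k\\&=6dn^2-4dn-d(d-1)(3n-2)\ \le\ N .\end{aligned}$$

*Step 2: the survivors are congruent.* Fix a survivor $W$, and let $Z$ be any survivor. Their first $r$ points have the same inner products, so some $R\in O(d)$ satisfies $Rw_i=z_i$ for all $i\le r$. For every $j$, the vector $z_j-Rw_j$ lies in the span of $z_1,\dots,z_r$. It is also orthogonal to this span, because
$$\langle z_i,\,z_j-Rw_j\rangle=\langle z_i,z_j\rangle-\langle w_i,w_j\rangle=0\qquad(i\le r).$$
Hence $Z=RW$.

*Step 3: orientation, needed only for $H=SO(d)$.* If $\operatorname{rank}W<d$, then a reflection fixes $W$, so $R$ can always be chosen in $SO(d)$.

Otherwise, choose a set $I$ of $d$ columns with $\det W_I\ne0$. Multiply $\chi$ by $\det Z_I+\det W_I$, which is $SO(d)$-invariant and has degree $d$. At $Z=RW$ this factor equals $(\det R+1)\det W_I$. So $W$ still survives, and every remaining survivor has $\det R=1$.

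*Step 4: summing over relabelings.* All survivors now lie in the $H$-orbit of $W$. Say that $W$ is a relabeling of $X$; the other case is symmetric. Then no relabeling of $Y$ survives, so the $H\times S_n$-invariant polynomial
$$f(Z)=\sum_{\sigma\in S_n}\chi(\sigma\cdot Z)$$
vanishes at $Y$. Every nonzero term of $f(X)$ equals $\chi(W)$, and there is at least one such term. Thus $f(X)\ne f(Y)$, and $\deg f\le\deg\chi$ satisfies the stated bound. ∎

### 2.3 Weighted Graphs and a Dimension-Free Bound

Step 1 spends degree of order $n^2$ on each row. If the choices are made greedily, all $n$ rows together cost only this much.

**Proposition 4.** *Let $n\ge2$ and $A,B\in\mathcal H_n$. Some polynomial of degree at most $4n^2-2n$ is nonzero at exactly one matrix in the union of the orbits of $A$ and $B$.*

*Proof idea.* As in Lemma 3, we first confine a row to a set of at most $n$ values, and then fix its entries. If the first stage is expensive, it greatly reduces the number of vertices that can occupy the positions not yet treated. If the second stage is expensive, it greatly reduces the number of surviving labelings. Neither can happen often. Appendix A gives the full proof.

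**Theorem 5.** *For all $n\ge2$ and $d\ge1$, we have $D(S_n,\mathcal H_n)\le4n^2-2n$ and*
$$D(H\times S_n,\mathbb R^{d\times n})\le\begin{cases}8n^2-4n&\text{if }H=O(d)\text{ or }E(d),\\ 8n^2-4n+\min(d,n)&\text{if }H=SO(d)\text{ or }SE(d).\end{cases}$$
*For $n\ge3$, we also have $D(S_n,\mathcal H_n)\ge n(n-2)/4$.*

*Proof.* Let $A,B$ lie in different orbits, and let $g$ be the polynomial from Proposition 4. The invariant $\sum_\sigma g(\sigma\cdot C)$ is nonzero at exactly one of $A$ and $B$. This proves the first bound.

For clouds, we remove translations as before. Clouds $W,Z$ with equal Gram matrices differ by an element of $O(d)$, since $Wc\mapsto Zc$ is a well-defined isometry between their spans. Take $g$ from Proposition 4 with $A=X^TX$ and $B=Y^TY$, and put $\chi(Z)=g(Z^TZ)$. Survivors exist and share one Gram matrix, so Steps 3 and 4 apply unchanged. Step 3 adds a factor only if $\operatorname{rank}W=d$, in which case $d\le n$.

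Finally, composing graph invariants with the Gram map shows that $D(O(2)\times S_n,\mathbb R^{2\times n})\le2D(S_n,\mathcal H_n)$. The last claim now follows from Theorem 1. ∎

## 3 Consequences for Invariant Models

Hordan et al. (2026, Propositions 6 and 8) show that two architectures, in the forms specified there, express every $SE(3)\times S_n$-invariant polynomial of degree at most $D$:

- Tensor Field Networks with $2D$ layers and representation order $D$.
- One-layer MACE with correlation order $\min(D,n-1)$ and representation order $\lfloor D/2\rfloor$.

They deduce completeness with $D=18n^2-18n+9$, which is the case $d=3$ of Theorem 2. By Theorem 5, the same conclusions hold with $D=8n^2-4n+3$.

## 4 Conclusion, Limitations and Open Questions

Leaving the surviving labeling unspecified reduces the $O(dn^2)$ bound to one lemma on rearrangements. With greedy choices, the same method shows that the separation degree is $\Theta(n^2)$ for weighted graphs, and for point clouds uniformly in $d\ge2$.

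For point clouds, the leading constants in our lower and upper bounds are $1/2$ and $8$, and we do not know the correct value. Our polynomials depend on the pair being separated, and the argument gives no upper bound on the degrees of generators of the invariant ring.

## References

- N. Alon and Z. Füredi. Covering the cube by affine hyperplanes. *European Journal of Combinatorics* 14, 1993.
- V. Chvátal. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research* 4, 1979.
- N. Dym and H. Maron. On the universality of rotation equivariant point cloud networks. *ICLR*, 2021.
- G. Hegedüs and G. Károlyi. Covering the permutohedron by affine hyperplanes. arXiv:2305.06202, 2023.
- S. Hordan, H. Derksen, M. Petrache and N. Dym. Degree bounds for separating polynomial and neural invariants for point clouds. arXiv:2610.26612, 2026.
- S. Moran, A. Shpilka, A. Wigderson and A. Yehudayoff. Teaching and compressing for low VC-dimension. arXiv:1502.06187, 2015.
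- N. M. Thiéry. Algebraic invariants of graphs; a study based on computer exploration. *SIGSAM Bulletin* 34, 2000. arXiv:0812.3082.

## A Proof of Proposition 4

View $A$ and $B$ as weighted graphs, with loops, on disjoint vertex sets, and write $w$ for the weights. A *labeling* $v=(v_1,\dots,v_n)$ is an ordering of the vertices of one of the two graphs. Its matrix is $C(v)_{ij}=w(v_i,v_j)$. There are $2\cdot n!$ labelings, and their matrices make up the two orbits.

Starting from $g=1$, we multiply $g$ by linear factors $C_{ij}-\lambda$. A labeling $v$ *survives* as long as $g(C(v))\neq0$. There are $n$ rounds. Each round keeps at least one survivor and *fixes* a new row, meaning that this row of $C(v)$ becomes the same for all survivors. At the end, $g$ is therefore nonzero at exactly one matrix in the two orbits.

**One round.** Let $J$ be the set of indices of the rows not treated in earlier rounds. For each $j$, let $V_j$ be the set of vertices that occur as $v_j$ for some survivor $v$ at the start of the round. Choose $i\in J$ for which $m=|V_i|$ is smallest.

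The *palette* of a survivor $v$ is the set $\{C(v)_{ij}:j\in J\}$. It depends only on the vertex $v_i$. Indeed, $v_i$ determines row $i$ up to rearrangement, and by symmetry the entries with $j\notin J$ are common to all survivors. Let $m_\Lambda$ be the number of vertices of $V_i$ with palette $\Lambda$, so that $\sum_\Lambda m_\Lambda=m$. These numbers are not updated during the round.

*Stage 1.* Among the palettes of the current survivors, take one, $\Lambda$, that minimizes $|\Lambda|/m_\Lambda$. If some survivor $v$ has $C(v)_{ij}\notin\Lambda$ for some $j\in J$, multiply $g$ by
$$\prod_{\lambda\in\Lambda}(C_{ij}-\lambda).$$
This keeps $v$ and eliminates every survivor with palette $\Lambda$. Repeat, choosing $\Lambda$ afresh each time, until there is no such $v$. At that point, the entries $C(v)_{ij}$ with $j\in J$ of all survivors lie in a single set of size at most $n$.

*Stage 2.* Take each $j\in J$ in turn. The entry $C_{ij}$ has some number $s\le n$ of distinct values on the current survivors. Keep a value attained by the fewest survivors, and multiply $g$ by $C_{ij}-\lambda$ for each of the other $s-1$ values $\lambda$. This divides the number of survivors by at least $s$. Once every $j\in J$ has been treated, row $i$ is fixed.

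**The cost of Stage 1.** At the end of the round, all survivors have the same palette $\Gamma$. Let $V_j'\subseteq V_j$ be the set of vertices that still occur in position $j$, and put
$$\Delta=\sum_{j=1}^n\big(|V_j|-|V_j'|\big)\ge0 .$$

For each $\lambda\in\Gamma$, choose a position $j_\lambda\in J$ at which the fixed row $i$ has the value $\lambda$. These positions are distinct. Consider the $nm_\Gamma$ pairs $(u,u')$ in which $u\in V_i$ has palette $\Gamma$ and $u'$ is a vertex of the same graph. Every vertex of $V'_{j_\lambda}$ is the second member of such a pair of weight $\lambda$, namely $(v_i,v_{j_\lambda})$ for a suitable survivor $v$. Hence
$$\sum_{\lambda\in\Gamma}|V'_{j_\lambda}|\le nm_\Gamma .$$
On the other hand, $|V_{j_\lambda}|\ge m$ by the choice of $i$. It follows that
$$\Delta\ \ge\ m|\Gamma|-nm_\Gamma .$$

The palette $\Gamma$ was available throughout Stage 1. So each palette $\Lambda$ that contributed a product satisfies $|\Lambda|\le m_\Lambda|\Gamma|/m_\Gamma$, and it contributed only once. The degree added in Stage 1 is therefore at most
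$$\frac{m|\Gamma|}{m_\Gamma}\ \le\ n+\frac{\Delta}{m_\Gamma}\ \le\ n+\Delta .$$
The sum $\sum_j|V_j|$ starts at $2n^2$ and never falls below $n$, so the values of $\Delta$ over all rounds add up to at most $2n^2-n$. In total, Stage 1 contributes degree at most $3n^2-n$.

**The cost of Stage 2.** Let $s_1,s_2,\dots$ be the values of $s$ that occur over all rounds. Since a survivor remains at the end,
$$\prod_ts_t\le2\cdot n!\le n^n .$$
By concavity of the logarithm, $s-1\le(n-1)\log_ns$ for $1\le s\le n$. In total, Stage 2 therefore contributes degree
$$\sum_t(s_t-1)\le(n-1)\log_n n^n=n^2-n .$$

Adding the two contributions gives $\deg g\le4n^2-2n$. ∎
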